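# Tight Worst-Case Bounds for Multi-Objective Steepest Descent with Arbitrary Nonnegative Stepsizes and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long nonmonotone steps and momentum both accelerate the scalar gradient method. We show that, in the worst case, they do not accelerate multi-objective steepest descent. We consider unconstrained convex problems with $L$-Lipschitz gradients whose initial level set lies within distance $R$ of the starting point. Each step may be any nonnegative combination of the steepest common descent directions at the current and past iterates. For every $N$ we give a problem with $O(N^2)$ objectives on which the Pareto gap remains $\Omega(LR^2/N)$ for $N$ steps, even if the coefficients are chosen with full knowledge of the problem. The constant stepsize attains this order. For coefficients fixed in advance, $O(\log N)$ objectives suffice. Two objectives suffice for arbitrary coefficients if the output must also approximately dominate the starting point.

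**MSC:** 90C29, 90C25, 90C60

## 1 Introduction

We study the unconstrained multi-objective problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where every $f_j$ is convex and has a Lipschitz gradient. Many algorithms for (1) are built on the steepest common descent direction $v(x)$ of Fliege and Svaiter [5]. With a constant stepsize, $N$ steps along this direction give an error $O(1/N)$ [6, 17].

Two devices have been borrowed from scalar optimization in order to go faster. The first is the nonmonotone line search [7], which accepts longer steps by tolerating increases of the objectives. It was adapted to single-point methods in [14], and Mansueto [13] introduced it into the Front Descent framework [10]. The second is the reuse of past directions, as in conjugate gradient [11] and inertial [2, 4] methods.

For $m=1$, both long steps and momentum provably help. The silver stepsizes give the rate $O(N^{-1.271})$ [1]. Their exponent is optimal for predetermined schedules [8], and adaptive rules improve on it [20]. Momentum gives $O(N^{-2})$ [15].

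For $m\ge2$, less is known. The rate $O(N^{-2})$ was obtained in [4] under the assumption that the multipliers of the direction subproblem are eventually constant, and in [18] by changing that subproblem. The lower bounds of [16] are lifted from scalar instances. These results do not tell whether a good line search, or momentum, can accelerate a method that keeps the direction $v$.

We answer this question for every method whose steps are nonnegative combinations of current and past values of $v$. The coefficients may be arbitrarily large and need not pass any acceptance test. The error is the Pareto gap of [17], and $R$ bounds the distance from the starting point to any point of its level set.

- There is a problem with two objectives and two variables on which each of the first $N$ iterates either has gap at least $LR^2/(576N)$, or exceeds the initial value of an objective by that amount (Theorem 1). Increases that are only temporary therefore give no acceleration.
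- There is a problem with $O(N^2)$ objectives on which each of the first $N$ iterates has gap $\Omega(LR^2/N)$, whatever happens to the objective values (Theorem 2). This is the main result. It shows that, uniformly in $m$ and $n$, the constant stepsize has the optimal order in the whole class.
- For coefficients fixed in advance, $O(\log N)$ objectives give the same order (Corollary 1). Applied to $v$, the silver schedule and Nesterov's extrapolation have no uniform rate at all, already with two objectives (Corollary 2).

Several ingredients come from earlier work. The first example uses an imbalance between the objectives, which is a known cause of short monotone steps [3]. Huber functions are used to penalize a long step in [9, 19], and Ma and Chen [12] let selected long steps pass the error from one coordinate to the next. Their scalar instances depend on the schedule. We also use Nesterov's chain argument [15]. What is new is that additional objectives make an overshoot irreversible. Overshoots can then be amplified until a single instance defeats all choices of coefficients.

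Section 2 defines the class of methods and recalls the upper bound. Section 3 treats two objectives, and Section 4 proves the general lower bound. Section 5 lists what remains open. The technical lemmas are proved in the appendix.

## 2 Methods Based on the Common Descent Direction

**Assumption 1.** Each $f_j$ is convex with $L$-Lipschitz gradient, and $\|x-x_0\|\le R$ whenever $F(x)\le F(x_0)$ componentwise.

The steepest common descent direction $v(x)$ and the stationarity measure $\theta(x)$ are the solution and the optimal value of

$$\min_{d\in\mathbb R^n}\ \max_j\ \nabla f_j(x)^\top d+\tfrac12\|d\|^2 .$$

By duality [5], $-v(x)$ is the element of least norm in the convex hull of the gradients. Moreover, $\theta(x)=-\frac12\|v(x)\|^2$ and

$$\nabla f_j(x)^\top v(x)\le-\|v(x)\|^2\qquad\text{for all }j, \tag{2}$$

with equality for each gradient that has positive weight in $-v(x)$. The *Pareto gap* is the merit function

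$$u(x)=\sup_{x'}\ \min_j\ \big(f_j(x)-f_j(x')\big).$$

It is nonnegative and vanishes exactly at the weakly Pareto optimal points.

**Definition 1.** A sequence $x_0,\dots,x_N$ is a *forward sequence* if there are coefficients $h_{kl}\ge0$ such that

$$x_{k+1}=x_k+\sum_{l=0}^k h_{kl}\,v(x_l),\qquad k=0,\dots,N-1 .$$

The following methods generate forward sequences:

- Steepest descent with any nonnegative stepsizes. This includes every run of consecutive refinement steps of Front Descent [10] or of its nonmonotone variant [13], when the box is $\mathbb R^n$.
- Conjugate gradient and heavy-ball methods $x_{k+1}=x_k+\alpha_kd_k$, $d_k=v(x_k)+\beta_kd_{k-1}$, with $\alpha_k,\beta_k\ge0$.
- Nesterov's scheme, which starts from $y_0=x_0$ and sets

$$x_{k+1}=y_k+\tfrac1Lv(y_k),\qquad y_{k+1}=x_{k+1}+\tfrac{k}{k+3}(x_{k+1}-x_k). \tag{3}$$

In the last case the forward sequence is $y_0,\dots,y_{N-1},x_N$. Thus, for $m=1$, forward sequences achieve the rate $O(LR^2/N^2)$.

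The known rate for general $m$ is the following. We include the short proof.

**Proposition 1** (cf. [6, 17]). *Let Assumption 1 hold and let $x_{k+1}=x_k+v(x_k)/L$. Then $F(x_N)\le F(x_0)$, $u(x_N)\le LR^2/(2N)$ and $\min_{k\le N}|\theta(x_k)|\le L^2R^2/N^2$.*

*Proof.* By (2), step $k$ decreases every objective by at least $|\theta(x_k)|/L$. Averaging the convexity inequalities with the weights that define $-v(x_k)$ gives, for every $x'$,

$$\min_j\big(f_j(x_{k+1})-f_j(x')\big)\le v(x_k)^\top(x'-x_k)-\frac{\|v(x_k)\|^2}{2L}=\frac L2\big(\|x_k-x'\|^2-\|x_{k+1}-x'\|^2\big).$$

To bound $u(x_N)$, take any $x'$ with $F(x')\le F(x_N)$ and sum over $k<N$. For the last claim, take $x'=x_{N+1}$ and sum over $k\le N$. The left-hand sides then add up to at least $\frac{N(N+1)}{2L}\min_{k\le N}|\theta(x_k)|$. ∎

**Remark 1.** Let $F$ satisfy Assumption 1 with $x_0=0$ and constants $L_0,R_0$. Then $x\mapsto\frac{LR^2}{L_0R_0^2}F(R_0x/R)$ satisfies it with constants $L,R$. This rescaling preserves forward sequences and the quantities $Lh_{kl}$, $u/(LR^2)$ and $\theta/(LR)^2$. In each proof we may therefore choose convenient values of $L$ and $R$.

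## 3 A Lower Bound with Two Objectives

A refinement procedure is meant to replace $x_0$ by a nearly optimal point that dominates it. The next result bounds the cost of this task, with no restriction on the intermediate objective values.

**Theorem 1.** *For all $N\ge1$ and $L,R>0$, there are a problem with $m=n=2$ and a point $x_0$ satisfying Assumption 1 such that every forward sequence from $x_0$ obeys*

$$\max\{u(x_k),\ f_2(x_k)-f_2(x_0)\}\ \ge\ \frac{LR^2}{576N},\qquad k=0,\dots,N .$$

*Proof.* Let $T=8N$, $x=(\xi,s)$, $x_0=0$ and

$$f_1(x)=s-\xi,\qquad f_2(x)=\tfrac12\xi^2-Ts .$$

If $F(x)\le0$, then $0\le s\le\xi\le2T$. So Assumption 1 holds with $L=1$ and $R^2=8T^2$, and the claimed bound equals $T/9$. We will use the identity

$$Tf_1(x)+f_2(x)=\tfrac12\xi^2-T\xi . \tag{4}$$

Since $f_1$ is linear, (2) shows that it never increases along a forward sequence.

For $0\le\xi<T$, the gradients $(-1,1)$ and $(\xi,-T)$ are linearly independent and have a negative inner product. Hence $v=(v_\xi,v_s)$ is nonzero, and (2) is an equality for both objectives. With (4), this gives

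$$(T-\xi)\,v_\xi=(T+1)\|v\|^2=-(T+1)\nabla f_1^\top v>0. \tag{5}$$

Fix $k\le N$. Let $k'$ be the first index $i\le k$ with $\xi_i\ge T$, or $k'=k$ if there is none. By (5) and induction, $0=\xi_0\le\dots\le\xi_{k'}$. For $l\le i<k'$ we thus have $T-\xi_l\ge T-\xi_i$, and (5) yields

$$(T+1)\big(f_1(x_i)-f_1(x_{i+1})\big)\ge(T-\xi_i)(\xi_{i+1}-\xi_i).$$

Put $\tau=\min\{\xi_{k'},T\}$, $A=T\tau-\tau^2/2$ and $\Delta_i=\min\{\xi_{i+1},T\}-\xi_i$. Summing over $i<k'$, we get

$$-(T+1)f_1(x_k)\ge\sum_{i<k'}(T-\xi_i)\Delta_i=A+\frac12\sum_{i<k'}\Delta_i^2\ge A+\frac{\tau^2}{2N}.$$

Either $\xi_k=\tau$ or $\tau=T$. In both cases the right-hand side of (4) at $x_k$ is at least $-A$. Therefore

$$f_2(x_k)\ge-A+\frac{T}{T+1}\Big(A+\frac{\tau^2}{2N}\Big)\ge\frac{4\tau^2-T\tau}{T+1}.$$

If $\tau\ge T/2$, this is at least $T/9$. Otherwise $d=T-\xi_k>T/2$. Let $\gamma=d^2/(2(T+1))$, which is at least $T/9$. By (4), moving from $x_k$ to $x_k+(d,d-\gamma)$ decreases both objectives by $\gamma$. Hence $u(x_k)\ge T/9$. ∎

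**Remark 2.** The Armijo rule keeps $F(x_k)\le F(x_0)$, and so do the max-type and average-type rules of [14], whatever their memory. With these rules, every forward method has $u(x_N)\ge LR^2/(576N)$ on this problem. On the other hand, one long step from $x_0$ to $\xi=T$ reaches a Pareto optimal point, at the price of a permanent increase of $f_2$. Such a point is a legitimate output for a method that approximates the whole front. Excluding this kind of shortcut requires a different construction.

## 4 A Lower Bound without Conditions on the Objective Values

The instance consists of many chains of coordinates, some of which can only increase. A locked coordinate of this kind is pushed towards a threshold. If a long step or accumulated momentum carries it well past the threshold, it cannot return, and it pushes the next coordinate with a larger force. We show that any method which moves much faster than the constant stepsize sets off a long cascade in one of the chains.

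### 4.1 The instances

For $c>0$, let $\omega_c$ be the convex function with $\omega_c(0)=0$ and $\omega_c'(z)=\min\{z_+,c\}$, where $z_+=\max\{z,0\}$. It is nonnegative and satisfies

$$\omega_c(z)\ge cz_+-c^2/2 . \tag{6}$$

Fix $R\ge1$ and an integer $P\ge N$.

**Definition 2.** A *type* consists of an integer $r\ge1$, reals $w\ge1$ and $\varphi_1>0$, and positive integers $q_1,\dots,q_r$. For $2\le i\le r$ we set

$$\kappa_i=(q_iw)^{-1/2},\qquad \varphi_i=\tfrac14\kappa_iw\varphi_{i-1}.$$

The *reach* of the type is $w\varphi_r$. A *chain* of this type is a choice of integers $p_i\in\{1,\dots,q_i\}$ for $i\le r$.

Each chain has its own variables $s_1,\dots,s_{r+P}$. We call the first $r$ of them *locked*. The chain contributes the function

$$E(s)=\sum_{i=1}^{r+P-1}\omega_{c_i}(s_i-b_i-\kappa_{i+1}s_{i+1}),$$

whose remaining parameters are:

- $b_i=p_iw\varphi_i$ for $i\le r$, and $b_i=0$ for $i>r$;
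- $\kappa_{r+1}=P^{-1/2}$, and $\kappa_i=1$ for $i>r+1$;
- $c_i=w\varphi_i/2$ for $i<r$, $c_r=2P$, and $c_i=2\sqrt P$ for $i>r$.

Consider a finite family of chains such that

$$\sum_{\text{chains}}\varphi_1^2\le\tfrac1{32}. \tag{7}$$

Let $x$ consist of all their variables and one further, unlocked variable $\xi$. Set $x_0=0$ and

$$f(x)=\frac{\omega_R(\|x\|)}R-\frac\xi4+\sum_{\text{chains}}\big(E(s)-2\varphi_1s_1\big).$$

The gradient of $f$ is bounded, so $\Gamma=\sup_x\|\nabla f(x)\|_1$ is finite. **The objectives of the instance are $f$ and, for each locked variable $s_i$ of each chain, $f-\Gamma s_i$.**

**Lemma 1.** *The instance satisfies Assumption 1 with $L=5$ and the given $R$. The component of $v(x)$ along a variable equals $(-\partial f(x))_+$ if the variable is locked, and $-\partial f(x)$ otherwise. Here $\partial$ is the partial derivative with respect to that variable.*

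In particular, locked variables are nonnegative and nondecreasing along every forward sequence. We write $s_i^k$ for the value of $s_i$ at $x_k$, and we define the *elapsed time*

$$t_0=0,\qquad t_{k+1}=t_k+\sum_{l\le k}h_{kl}.$$

An iterate has a large gap if too little time has elapsed, or if the last locked variable of some chain has overshot.

**Lemma 2.** *Consider a forward sequence on the instance, and let $k\le N$.*

*(a) If $t_k\le R/4$, then $u(x_k)\ge R/128$ and $\|v(x_k)\|\ge1/8$.*

*(b) If $s_r^k\ge b_r+5P$ in some chain, then $u(x_k)\ge P^2$ and $\|v(x_k)\|\ge1$.*

### 4.2 Relays

The next definition describes a pattern in the coefficients that produces a cascade.

**Definition 3.** A *relay* for a type is a list of indices

$$0\le a_1\le k_1<a_2\le k_2<\dots<a_r\le k_r<a_{r+1}\le N$$

such that, with $k_0=-1$, for $i=1,\dots,r$,

$$\sum_{l=a_i}^{k_i}\ \sum_{k=k_i}^{a_{i+1}-1}h_{kl}\ \ge\ 2w, \tag{8}$$

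$$2\,(t_{k_i}-t_{k_{i-1}+1})\ \le\ q_iw\ \le\ R. \tag{9}$$

Condition (8) says that directions computed at or shortly before $x_{k_i}$ carry a large weight in the steps taken from $x_{k_i}$ onwards. This may be due to one long step or to momentum. Condition (9) bounds the waiting time between two such events.

**Lemma 3.** *Suppose that the coefficients of a forward sequence have a relay for some type.*

*(a) If the instance contains all chains of this type, then one of them satisfies $s_r^k\ge b_r+w\varphi_r$ for all $k\ge a_{r+1}$.*

*(b) If the coefficients are fixed in advance and $\varphi_1^2\le1/32$, then some chain of this type has the same property in the instance built on that chain alone.*

The last lemma shows that polynomially many chains account for all fast choices of coefficients.

**Lemma 4.** *There is an absolute constant $B_0$, a power of two, with the following property. Let $B\ge B_0$ be a power of two, let $S$ be the power of two in $[B^2N,2B^2N)$, and let $R=4S$. Then there is a set $\mathcal T$ of types such that:*

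*(a) every type in $\mathcal T$ has $r\le1+5\log S/\log B$ and reach at least $5N$;*

*(b) these types have at most $16B+2S^{7/4}\log_2S$ chains in total, and the family of all these chains satisfies (7);*

*(c) for any nonnegative coefficients with $t_N>S$, some type in $\mathcal T$ has a relay in which $a_{r+1}$ is the first index $k$ with $t_k>S$.*

### 4.3 The main result

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $N\ge1$ and $L,R>0$, there are a problem with $m\le CN^2$ and $n\le CN^3$ and a point $x_0$ satisfying Assumption 1 such that every forward sequence from $x_0$ obeys*

$$u(x_k)\ge c\,\frac{LR^2}{N},\qquad |\theta(x_k)|\ge c\,\frac{L^2R^2}{N^2},\qquad k=0,\dots,N .$$

*Proof.* Apply Lemma 4 with $B=B_0$, take $P=N$, and build the instance on all chains of all types in $\mathcal T$. There are $O(S^{7/4}\log S)$ chains. Each has $O(\log S)$ locked variables and $N$ further variables. Since $S=O(N)$, the bounds on $m$ and $n$ follow.

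Take any forward sequence and any $k\le N$. If $t_k\le S=R/4$, then Lemma 2(a) applies, and $R/128\ge N$. If $t_k>S$, then Lemma 4(c) provides a relay with $a_{r+1}\le k$. By Lemmas 3(a) and 4(a), some chain satisfies $s_r^k\ge b_r+5N$, so Lemma 2(b) applies.

In both cases $u(x_k)\ge N$ and $|\theta(x_k)|\ge1/128$. Since $L=5$ and $R<8B^2N$,

$$\frac{u(x_k)}{LR^2}\ge\frac1{320B^4N},\qquad\frac{|\theta(x_k)|}{L^2R^2}\ge\frac1{204800B^4N^2}. \tag{10}$$

Remark 1 completes the proof. ∎

By Proposition 1, both bounds have the optimal order. The instance is fixed before the coefficients are chosen. Hence randomization, trial evaluations and knowledge of $F$ are of no help.

When the coefficients depend only on $N$, $L$ and $R$, one chain is enough.

**Corollary 1.** *Fix $N,L,R$, nonnegative coefficients $h_{kl}$ and an integer $m\ge13$. There is a problem with $m$ objectives, satisfying Assumption 1, on which the resulting forward sequence obeys*

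$$u(x_k)\ge c\,LR^2N^{-1-20/(m-12)},\qquad k=0,\dots,N,$$

*where $c>0$ is absolute. In particular, $m=13+\lceil\log_2N\rceil$ objectives give $\Omega(LR^2/N)$.*

*Proof.* Rescale so that $L=5$, and take $P=N$. Let $B$ be the least power of two that is at least $\max\{B_0,(2N)^{5/(m-12)}\}$. Every type of Lemma 4 then has

$$r\le11+5\log(2N)/\log B\le m-1.$$

If $t_N>S$, build the instance on the single chain given by Lemmas 4(c) and 3(b). Otherwise use any one chain from Lemma 4. This instance has $r+1\le m$ objectives, and we repeat $f$ to obtain exactly $m$. The proof of (10) is unchanged, and $B\le64B_0N^{5/(m-12)}$. ∎

The *silver schedule* [1] has $N=2^p-1$ stepsizes $h_{kk}=(1+\varrho^{\nu(k+1)-1})/L$, with all other coefficients zero. Here $\varrho=1+\sqrt2$ and $\nu$ is the $2$-adic valuation.

**Corollary 2.** *Consider the silver schedule or scheme (3). For every sufficiently large admissible $N$ and all $L,R>0$, there is a problem with two objectives, satisfying Assumption 1, on which $u(x_N)\ge cLR^2$, where $c>0$ is absolute.*

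*Proof.* Rescale so that $L=5$. Let $k_1=\lfloor N/2\rfloor$ and $W=\sum_{l\le k_1\le k<N}h_{kl}$. We first check that $W/N\to\infty$ and $t_{k_1}=O(W)$.

For the silver schedule, $LW=1+\varrho^{p-2}$ and $Lt_{k_1}=\varrho^{p-1}-1$. For scheme (3) and $l\le k\le N-2$,

$$Lh_{kl}=\mathbf 1_{\{l=k\}}+\prod_{i=l}^k\frac i{i+3}\ \in\ \Big[\Big(\frac l{k+1}\Big)^3,\,2\Big].$$

Hence $W=\Omega(N^2)$ and $t_{k_1}=O(N^2)$.

Now take

$$r=1,\quad w=W/2,\quad \varphi_1=1/6,\quad q_1=\lceil2t_{k_1}/w\rceil,\quad R=q_1w,\quad P=\lfloor W/60\rfloor .$$

For large $N$ we have $P\ge N$. The list $(0,k_1,N)$ is a relay, and the reach is $W/12\ge5P$. Lemmas 3(b) and 2(b) give a two-objective instance with $u(x_N)\ge P^2$. Since $R=O(W)=O(P)$, the claim follows. ∎

**Remark 3.** The obstruction lies in the direction $v$. Under Assumption 1, the method of [18], whose subproblem also contains function values, achieves $u(x_N)=O(LR^2/N^2)$ with $F(x_N)\le F(x_0)$. This applies to all the instances above. Note also that Assumption 1 bounds only the set $\{F\le F(x_0)\}$. Our instances do not satisfy the stronger hypothesis of [10, 13] that the union of the individual level sets is compact.

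## 5 Conclusions

Under Assumption 1, and uniformly in the numbers of objectives and variables, the best worst-case rate of forward sequences is $\Theta(LR^2/N)$. The same holds with two objectives when the output must dominate the starting point. The gains observed in practice for nonmonotone searches along the common descent direction thus cannot be explained by a better worst-case order on this class of problems.

Two questions remain open. The first is whether adaptive forward methods can be accelerated for a fixed $m\ge2$ when permanent increases are allowed. The second is whether negative coefficients help. Our bounds also do not cover partial descent directions, rescaled gradients or projections onto a finite box. Finally, the constants in Theorem 2 and Corollary 1 are extremely small, so these two results concern the asymptotic order only.

## Appendix: Proofs of the Technical Lemmas

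### Proof of Lemma 1

The first term of $f$ is convex, with gradient $\mu(x)x$, where $\mu(x)=1/\max\{R,\|x\|\}$. This is the projection of $x/R$ onto the unit ball, so it is $1$-Lipschitz.

Each $E$ is a separable convex function with $1$-Lipschitz gradient, composed with an affine map. The linear part of this map has norm at most $2$, because all $\kappa_i\le1$. Different chains use different variables. Hence all objectives are convex with $5$-Lipschitz gradients.

By (7), the linear part of $f$ has norm at most $(1/16+4/32)^{1/2}<1/2$. For $\|x\|>R$ it follows that

$$f(x)\ge\|x\|-R/2-\|x\|/2>0=f(x_0).$$

This proves Assumption 1.

The convex hull of the gradients consists of the vectors $\nabla f(x)-\Gamma\lambda$, where $\lambda\ge0$ is supported on the locked variables and $\|\lambda\|_1\le1$. Without the last constraint, the norm is minimized by taking each locked component of $\Gamma\lambda$ equal to $(\partial f(x))_+$. This choice satisfies $\|\lambda\|_1\le1$ by the definition of $\Gamma$. The formula for $v$ follows. ∎

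For later use, we record that

$$-\frac{\partial f}{\partial s_i}=D_i-\omega_{c_i}'(s_i-b_i-\kappa_{i+1}s_{i+1})-\mu(x)s_i, \tag{11}$$

where the middle term is absent for $i=r+P$, and

$$D_1=2\varphi_1,\qquad D_i=\kappa_i\,\omega'_{c_{i-1}}(s_{i-1}-b_{i-1}-\kappa_is_i)\quad(i\ge2).$$

For $2\le i\le r$ we have $0\le D_i\le\kappa_ic_{i-1}=2\varphi_i$.

### Proof of Lemma 2

(a) The $\xi$-component of $v$ is $1/4-\mu(x)\xi$. By induction on $l\le k$, at $x_l$ we have $0\le\xi\le t_l/4\le R/16$, and this component lies in $[3/16,1/4]$. This gives the bound on $\|v(x_k)\|$.

Now increase $\xi$ by $R/16$, starting from $x_k$. Along the way $\partial f/\partial\xi\le-1/8$. Since $\xi$ is not locked, every objective decreases by at least $R/128$.

(b) By (11) and induction, $s_i^k=0$ for $i>k$. In particular $s_{r+P}^k=0$. Put

$$z_0=s_r^k-b_r,\qquad z_i=s_{r+i}^k/\sqrt P\quad(1\le i\le P),\qquad M=\max_{0\le i\le P}z_i .$$

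Then $z_P=0$ and $M\ge z_0\ge5P$. By (6), the terms of $E$ with index at least $r$ add up to at least

$$2P\sum_{i=0}^{P-1}(z_i-z_{i+1})_+-2P^2-2P(P-1)\ \ge\ 2PM-4P^2 .$$

Replace each of $s_{r+1},\dots,s_{r+P}$ by $\sqrt P\,M$. All these terms then vanish. The norm of $x$ grows by at most $PM$, and so does the first term of $f$. No locked variable has changed, so all objectives decrease by at least $PM-4P^2\ge P^2$.

For the second claim, note that $z_0-z_P\ge5P$. Hence either $z_0-z_1\ge2P$, in which case we set $i=0$, or $z_i-z_{i+1}\ge2$ for some $1\le i<P$. In both cases $D_{r+i+1}=2\sqrt P$.

Sum (11) over the indices $r+i+1,\dots,r+P$. The sum telescopes, and it is at least

$$2\sqrt P-\mu(x_k)\sqrt P\,\|x_k\|\ge\sqrt P .$$

It is a sum of at most $P$ components of $v(x_k)$. Therefore $\|v(x_k)\|\ge1$. ∎

### Proof of Lemma 3

In case (a), all chains of the type are observed in the same run. In case (b), each is observed in the run on its own one-chain instance.

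We choose $p_1,p_2,\dots$ in turn, so that every chain of the type that begins with $p_1,\dots,p_i$ has the following two properties.

- $(\mathrm A_i)$ For $k\le k_i$, we have $s_i^k\le b_i$, and the components of $x_k$ and $v(x_k)$ along $s_{i+1},s_{i+2},\dots$ vanish.
- $(\mathrm B_i)$ For $k\ge a_{i+1}$, we have $s_i^k\ge b_i+w\varphi_i$.

The lemma is property $(\mathrm B_r)$. Suppose that $p_1,\dots,p_{i-1}$ have been chosen.

*Choice of $p_i$.* Take a reference chain that begins with $p_1,\dots,p_{i-1},q_i$, and let $\sigma$ be its value of $s_i^{k_i}$. By (11), the $s_i$-component of $v(x_l)$ always lies in $[0,2\varphi_i]$. If $i\ge2$, it vanishes for $l\le k_{i-1}$ by $(\mathrm A_{i-1})$. So (9) gives

$$\sigma\le2\varphi_i(t_{k_i}-t_{k_{i-1}+1})\le q_iw\varphi_i .$$

Set $p_i=\max\{1,\lceil\sigma/(w\varphi_i)\rceil\}$. Then $p_i\le q_i$, and the threshold $b_i=p_iw\varphi_i$ satisfies

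$$\sigma\le b_i\le\sigma+w\varphi_i . \tag{12}$$

*Proof of $(\mathrm A_i)$.* Take any chain that begins with $p_1,\dots,p_i$. We claim that, for $k\le k_i$, its variables coincide with those of the reference chain and vanish beyond index $i$. In case (b), we also claim that the two runs have the same $\xi$.

This holds for $k=0$. Suppose it holds up to some $k\le k_i$. Since $s_i$ is nondecreasing in the reference chain, $s_i^k\le\sigma$, and $\sigma$ does not exceed the $i$th threshold of either chain. Hence, in both chains, all terms of $E$ with index at least $i$ have zero derivative. The terms with smaller index have the same parameters in the two chains, and $\mu(x_k)$ is also the same.

By (11), the components of $v(x_k)$ therefore coincide, and they vanish beyond index $i$. In case (b), the $\xi$-components coincide as well. The same coefficients act on both chains, so the claim propagates. This proves $(\mathrm A_i)$ and shows that $s_i^{k_i}=\sigma$.

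*Proof of $(\mathrm B_i)$.* Let $a_i\le l\le k_i$. By $(\mathrm A_i)$, we have $s_i^l\le q_iw\varphi_i$. If $i\ge2$, this gives $\kappa_is_i^l\le w\varphi_{i-1}/4$. Together with $(\mathrm B_{i-1})$, it implies

$$s_{i-1}^l-b_{i-1}-\kappa_is_i^l\ge\tfrac34w\varphi_{i-1}\ge c_{i-1}.$$

Thus $D_i=2\varphi_i$ at $x_l$. For $i=1$, this holds by definition.

The middle term of (11) vanishes at $x_l$, and $\mu(x_l)s_i^l\le q_iw\varphi_i/R\le\varphi_i$ by (9). Hence the $s_i$-component of $v(x_l)$ is at least $\varphi_i$. At all other iterates it is nonnegative. For $k\ge a_{i+1}$, conditions (8) and (12) now give

$$s_i^k\ge\sigma+2w\varphi_i\ge b_i+w\varphi_i. \qquad ∎$$

### Proof of Lemma 4

A *scale* is a power of two $\delta$ with $B\le\delta\le S/(2B)$. To each scale we associate

$$\rho=\min\{\delta,S/\delta\}^{1/40},\qquad w=\frac\delta{8\rho},\qquad Q=\lceil577\rho^2\rceil,\qquad r=\Big\lceil\frac{5\log S}{\log\delta}\Big\rceil .$$

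Then $r\ge6$ and $S^5\le\delta^r\le S^6$. Also $\rho\ge B^{1/40}$ and, for $B\ge32$, $r\le6+\log_2(S/\delta)$. We can therefore choose $B_0$ so large that, independently of $N$,

$$w\ge1,\qquad eQ^2\le\rho^5,\qquad128Q\le\rho^3,\qquad\frac S{18\rho\delta}\ge r,\qquad\sum_{\text{scales}}\frac1\rho\le\frac14 . \tag{13}$$

The last sum is bounded by two geometric series whose first terms are at most $B^{-1/40}$. We also require $\sqrt B\ge1280$ and $2S^{-1/4}\log_2S\le1/64$.

The set $\mathcal T$ consists of the following types:

- one *long type*, with $r=1$, $w=S/(8B)$, $\varphi_1=1/(32\sqrt B)$ and $q_1=16B$;
- for each scale, all types with the associated $r$ and $w$, with $\varphi_1=1/S$ and $q_1=\lceil2S/w\rceil$, and with $q_2+\dots+q_r\le rQ$.

(a) The bound on $r$ is immediate. The long type has reach $S/(256B^{3/2})\ge5N$. For any other type, the arithmetic-geometric mean inequality gives $q_2\cdots q_r\le eQ^{r-1}\le Q^r$. Since $\varphi_i^2/\varphi_{i-1}^2=w/(16q_i)$, we obtain from (13)

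$$(w\varphi_r)^2\ge S^{-2}\Big(\frac w{16Q}\Big)^r\ge S^{-2}\Big(\frac\delta{\rho^4}\Big)^r\ge S^{-2}\delta^{9r/10}\ge S^2 .$$

So the reach is at least $S\ge5N$.

(b) The long type has $16B$ chains, which contribute $1/64$ to the sum in (7). At a given scale, there are $\binom{rQ}{r-1}\le(eQ)^r$ choices of $q_2,\dots,q_r$. Each gives at most $q_1Q^r\le2SQ^r$ chains. The number of chains at this scale is thus at most

$$2S(eQ^2)^r\le2S\rho^{5r}\le2S\delta^{r/8}\le2S^{7/4}.$$

There are at most $\log_2S$ scales. Together they contribute at most $2S^{-1/4}\log_2S\le1/64$ to the sum in (7).

(c) Let $N'$ be the first index with $t_{N'}>S$. Consider the pairs $(l,k)$ with $l\le k<N'$ and $h_{kl}>0$. Give each pair the *weight* $h_{kl}$ and the *span* $t_{k+1}-t_l$. The total weight is $t_{N'}>S$, and $t_l\le S$ for every pair.

If a pair has span at most $B$, then $t_{k+1}-t_k\le B$. Such pairs therefore have total weight at most $NB\le S/4$. By the last inequality in (13), one of the following two cases occurs.

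*Case 1: the pairs of span greater than $S/B$ have total weight at least $S/2$.*

Assign each of them to the least multiple $z$ of $S/B$ with $z\ge t_l$. Then $z\le S$ and $t_l\le z<t_{k+1}$. One of these $B+1$ points $z$ receives weight at least $S/(4B)$.

Define $k_1$ by $t_{k_1}\le z<t_{k_1+1}$. Every pair assigned to $z$ satisfies $l\le k_1\le k$, which gives (8). Moreover $2t_{k_1}\le2S=q_1w\le R$, which is (9). Hence $(0,k_1,N')$ is a relay for the long type.

*Case 2: for some scale $\delta$, the pairs with span in $(\delta,2\delta]$ have total weight at least $S/\rho$.*

Assign each of them to the least multiple $z$ of $\delta$ with $z\ge t_l$. Then $z\in[0,S]$ and

$$z-\delta<t_l\le z<t_{k+1}\le z+2\delta . \tag{14}$$

The intervals $[t_k,t_{k+1}]$ of the pairs assigned to $z$ lie in $[z-\delta,z+2\delta]$. So each point $z$ receives weight at most $3\delta$.

Call $z$ *good* if it receives weight at least $2w=\delta/(4\rho)$. There are at most $2S/\delta$ points, so those that are not good receive at most $S/(2\rho)$ in total. Hence at least $S/(6\rho\delta)$ points are good.

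Keep every third good point, starting from the first. This leaves $G\ge S/(18\rho\delta)\ge r$ points, spaced at least $3\delta$ apart. They contain $\lfloor G/r\rfloor\ge G/(2r)$ disjoint groups of $r$ consecutive points. The diameters of these groups add up to at most $S$. So one group $z_1<\dots<z_r$ satisfies

$$z_r-z_1\le2rS/G\le36\,r\rho\delta .$$

Define $k_i$ by $t_{k_i}\le z_i<t_{k_i+1}$. Let $a_i$ be the least $l$ among the pairs assigned to $z_i$, and let $a_{r+1}=N'$.

By (14), a pair assigned to $z_i$ satisfies $a_i\le l\le k_i\le k$. It also satisfies $k<a_{i+1}$. This is clear for $i=r$, and for $i<r$ it follows from

$$t_{k+1}\le z_i+2\delta\le z_{i+1}-\delta<t_{a_{i+1}} .$$

The indices are therefore ordered as in Definition 3, and (8) holds because each $z_i$ is good.

Finally, set $q_1=\lceil2S/w\rceil$ and $q_i=\lceil2(z_i-z_{i-1})/w\rceil$ for $i\ge2$. We have $t_{k_1}\le S$, and $t_{k_i}-t_{k_{i-1}+1}\le z_i-z_{i-1}$ for $i\ge2$. Also $q_iw\le2S+w\le R$ for all $i$. This proves (9). Moreover,

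$$q_2+\dots+q_r\le r+\frac{72\,r\rho\delta}{w}=r+576\,r\rho^2\le rQ ,$$

so the type belongs to $\mathcal T$. ∎
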